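\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Identification and Root-$N$ Estimation of Individual Coefficients in Dyadic Link Formation with Unobserved Homophily and an Unknown Error Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Characteristics that are missing from a network dataset still affect who links with whom. I study a dyadic model in which the surplus of a link is the sum of two individual coefficients and an unknown function of unobserved characteristics, and in which the error distribution is unknown too. I prove that the network alone identifies all three components up to location and scale. The form of the homophily function and the dimension of the characteristics are unrestricted. Apart from an overlap condition, it suffices that the individual coefficient varies continuously among individuals with the same characteristics. Under smoothness conditions, the error distribution is characterised by a linear moment condition, and this leads to an estimator built from convex programs. For a class of models that includes latent distance models of any dimension, each normalised coefficient is estimated at the parametric rate, is asymptotically normal, and has the same limiting distribution as if the error distribution were known. This holds in dense networks and in sparse networks whose average degree grows faster than $\log N$.
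\end{abstract}

\section{Introduction}

Many network datasets record links and nothing else. Stephan (2024) asks whether the popularity of each individual can be measured from such data without assuming a distribution for the errors. In the model of that paper, $i$ and $j$ link with probability $F(\eta_i+\eta_j)$, where $F$ is unknown. The missing characteristics are thus assumed to enter additively. Age, location or field of work do not usually act in this way: they matter through the match between the two individuals. A model that allows for this is
\begin{equation}\label{model}
g_{ij}=\one\{\eta_i+\eta_j+w(X_i,X_j)\ge u_{ij}\},\qquad u_{ij}\sim F,
\end{equation}
where $w$ and $F$ are unknown functions and neither $\eta_i$ nor $X_i$ is observed.

Previous work on \eqref{model} takes one of its components as given. Graham (2017) observes $X$ and assumes logistic errors. Gao (2020) identifies $\eta$, $w$ and $F$ nonparametrically, but observes $X$; his argument starts from individuals known to have equal characteristics. Candelaria (2020) leaves $F$ unspecified and uses an observed special regressor. Models with latent interactions, in turn, specify the link function or the likelihood (Hoff, Raftery and Handcock, 2002; Chen, Fern\'andez-Val and Weidner, 2021; Freeman and Kristensen, 2026). The closest of these is Zeleneev (2026), who allows an unknown interaction of unspecified dimension and takes $F$ as known. With $F$ unknown and no covariates, Chatterjee and Mukherjee (2019) and Ganti, Balzano and Willett (2015) estimate the matrix of conditional means, under monotonicity and low rank restrictions respectively.

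It may seem that one of these inputs is indispensable, because any matrix of probabilities can be written as $F$ of some other matrix, whatever $F$ is. I show that both the covariates and the knowledge of $F$ can be dispensed with.

First, $\eta$, $w$ and $F$ are identified from the network alone (Theorem 1). In particular, the conclusion of Gao's nonparametric identification theorem remains true when his covariates are hidden. The reason is that popularity enters on both sides of a link. Raising $\eta_i$ shifts a row of the surplus matrix by a constant. A rival model must likewise admit shifts of columns, on its own scale. Row shifts and column shifts commute, and this forces the two scales to be affinely related.

Second, the function $f\circ F^{-1}$, where $f=F'$, is up to scale the only solution of a linear moment condition (Theorem 2). The condition does not involve $X$ or $w$, so neither has to be estimated.

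Third, I construct an estimator of the normalised coefficients whose error is of the order of one over the square root of the average degree. It is asymptotically normal, comes with a simple standard error, and is equivalent to first order to its infeasible version that uses the true $F$ (Theorem 4). The rate does not depend on the dimension of $X$, which may be infinite. No sample splitting is needed.

Several tools are borrowed. The moment condition rests on integration by parts, as in Stein (1981) and Stoker (1986). The commutation argument is a relative of the cancellation conditions of conjoint measurement (Luce and Tukey, 1964). My pilot estimator adapts the neighbourhood smoothing of Zhang, Levina and Zhu (2017); see also Auerbach (2022) and the uniformly consistent version in Zeleneev (2026). The max-norm was used for binary matrices by Cai and Zhou (2013). Selecting the minimum norm solution of a linear inverse problem is a device used, among others, by Bennett et al.\ (2022).

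Section two sets out the model and section three proves identification. Sections four and five define the estimator and its normalisation. Section six states the asymptotic results, and section seven shows how degree-based estimators fail in this model. Section eight concludes. The asymptotic results are proved in the appendix.

\section{Model and Assumptions}

The type of individual $i$ is $Z_i=(X_i,\eta_i)$. For types $z=(x,\eta)$ and $z'=(x',\eta')$, write
\[
v(z,z')=\eta+\eta'+w(x,x'),\qquad W(z,z')=F(v(z,z')),
\]
and let $v_{ij}=v(Z_i,Z_j)$ and $P_{ij}=F(v_{ij})$.

\medskip
\noindent{\bf Assumption 1: The Sample and the Network}
\begin{itemize}
\item[1.1] $Z_1,\dots,Z_N$ are independent draws from a distribution $\mu$, and $X_i$ takes values in a standard Borel space.
\item[1.2] $w$ is symmetric and measurable, $\eta_1$ and $w(X_1,X_2)$ are integrable, and $\E[w(X_1,X_2)\mid X_1]=0$.
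\item[1.3] $F$ is a continuous, strictly increasing distribution function.
\item[1.4] Given the types, the links $g_{ij}=g_{ji}$, $i<j$, are independent Bernoulli variables with means $\rho P_{ij}$, where $\rho=\rho_N\in(0,1]$, and $g_{ii}=0$. Only $G=(g_{ij})$ is observed.
\end{itemize}
The centring in 1.2 is a convention: any additive part of $w$ is moved into $\eta$. Up to a common constant, $\eta_i$ is then the average surplus that $i$ generates with a random partner. The factor $\rho$ allows for sparsity, and $\rho=1$ gives \eqref{model}.

\medskip
\noindent{\bf Assumption 2: Variation and Overlap}
\begin{itemize}
\item[2.1] The distribution of $\eta$ given $X=x$ has no atoms.
\item[2.2] Its support is the closure of an open interval $I(x)$.
\item[2.3] The set $\V=\{t:\Pr(t\in w(X_1,X_2)+I(X_1)+I(X_2))>0\}$ is an interval.
\end{itemize}
The dependence between $\eta$ and $X$ is otherwise free, and the intervals $I(x)$ may be short. Gao's full support assumption is the case $I(x)=\V=\R$. The set $\V$ is open. Almost surely the interval in 2.3 contains no rational number outside $\V$, so that
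\begin{equation}\label{range}
w(X_1,X_2)+I(X_1)+I(X_2)\subset\overline\V\quad\text{and}\quad v_{12}\in\overline\V .
\end{equation}
I write $\PP=F(\V)$. The remaining assumptions are not needed for Theorem 1.

\medskip
\noindent{\bf Assumption 3: Smoothness}
\begin{itemize}
\item[3.1] $\eta$ and $w$ are bounded.
\item[3.2] Given $X=x$, $\eta$ has a density $f_x\in C^3(\R)$ that is positive on $I(x)$. Its first three derivatives are bounded uniformly in $x$.
\item[3.3] $F$ is $C^6$, with $f>0$, on a neighbourhood of $\overline\V$.
\end{itemize}
The density of $v_{12}$ is a mixture of shifts of the convolutions $f_x*f_{x'}$. It is therefore $C^6$ and positive on $\V$, and $P_{12}$ has a density $\pi$ that is $C^5$ and positive on $\PP$.

\medskip
\noindent{\bf Assumption 4: The Latent Structure}
\begin{itemize}
\item[4.1] $W(z,z')=\langle\alpha(z),\beta(z')\rangle$ for all $z,z'$ in a set of probability one, where $\alpha$ and $\beta$ are measurable maps into a compact subset of a separable Hilbert space.
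\end{itemize}
Neither a finite rank nor an eigenvalue gap is imposed. Section \ref{examples} verifies the assumption in two settings.
\begin{itemize}
\item[(a)] $F$ is real analytic near $\overline\V$, and $w$ has a representation as in 4.1. This covers block models, bounded factor models and, before centring, $w(x,x')=-\|x-x'\|^\zeta$ with $0<\zeta\le2$ and $X$ in any compact subset of a Hilbert space.
\item[(b)] $X\in[0,1]^d$, and $w$ and $F$ are $C^n$ for some $n>(d+1)/2$.
\end{itemize}

\noindent{\bf Assumption 5: Network Density}
\begin{itemize}
\item[5.1] Either $\rho=1$ (the dense case), or $\rho\to0$, $N\rho/\log N\to\infty$ and $\E P_{12}=1/B$ for a known constant $B$ (the sparse case).
\end{itemize}
In the sparse case $\rho$ is unknown, and $B$ only fixes how a constant factor is split between $\rho$ and $F$. Any number above the ratio of the largest to the average linking probability can serve as $B$. Throughout,
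\[
\eps=(N\rho)^{-1/2}.
\]

\noindent{\bf Notation: Matrices and Norms}

\smallskip\noindent
Functions are applied to matrices entrywise, $\circ$ is the entrywise product, and $\|M\|$ is the operator norm. For $S\in\R^N$, $\|S\|_N^2=N^{-1}\sum_iS_i^2$. For a function on $[0,1]$, $|\phi|_n=\max_{l\le n}\sup|\phi^{(l)}|$. The max-norm of a matrix is
\[
\gamma(M)=\min\Big\{\max_i\|a_i\|\max_j\|b_j\|:\ M_{ij}=\langle a_i,b_j\rangle\text{ for all }i,j\Big\}.
\]
It is a norm, it bounds every entry of $M$, and it satisfies Schur's inequality\footnote{Writing $a^r,b^r\in\R^N$ for the $r$-th coordinates, $x^\top(M\circ U)y=\sum_r(x\circ a^r)^\top U(y\circ b^r)$. Now apply the Cauchy--Schwarz inequality.}
\begin{equation}\label{schur}
\|M\circ U\|\le\gamma(M)\|U\|.
\end{equation}
I abbreviate ``with probability approaching one'' by w.p.a.1.

\section{Identification}

In this section $\rho=1$. A structure is a triple $(\mu,w,F)$. Different structures may use different spaces of characteristics.

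\begin{mydef}
Two structures are observationally equivalent if they generate the same distribution of $G$ for every $N$.
\end{mydef}

I use the following fact about exchangeable graphs (Janson, 2013, Theorems 6.16 and 8.10). Two structures are observationally equivalent if and only if their types have a coupling $\omega=(Z,\tilde Z)$ such that $W(Z_1,Z_2)=\tilde W(\tilde Z_1,\tilde Z_2)$ almost surely, for independent copies $\omega_1,\omega_2$. Such a coupling gives each individual a type in both structures, with the same linking probabilities.

\begin{theorem}
Let $(\mu,w,F)$ satisfy Assumptions 1 and 2. Let $(\tilde\mu,\tilde w,\tilde F)$ be observationally equivalent to it and satisfy Assumptions 1 and 2.1. Then there are constants $a>0$ and $b$ such that $\tilde F(at+2b)=F(t)$ for all $t\in\V$ and, almost surely under every coupling as above,
\[
\tilde\eta_i=a\eta_i+b,\qquad \tilde w(\tilde X_i,\tilde X_j)=a\,w(X_i,X_j)\qquad(i\ne j).
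\]
\end{theorem}

\pf The function $H=\tilde F^{-1}\circ F$ is an increasing homeomorphism of $\R$, and $\tilde v_{12}=H(v_{12})$ almost surely. I show that $H$ is affine on $\V$.

Draw $\omega_2$. Then draw $\omega_3,\omega_4,\dots$ independently from the conditional distribution of $\omega$ given $\tilde X=\tilde X_2$. These are individuals who, according to the rival structure, differ only in popularity. Draw $\omega_1$ independently of all of them. Each $(\omega_1,\omega_k)$, $k\ge2$, is a pair of independent copies of $\omega$. With $c_k=\eta_k+w(X_1,X_k)$, it follows that almost surely
\[
H(\eta_1+c_k)=\tilde\eta_1+\tilde\eta_k+\tilde w(\tilde X_1,\tilde X_2),
\]
and hence
\begin{equation}\label{shift}
H(\eta_1+c_k)-H(\eta_1+c_2)=\tilde\eta_k-\tilde\eta_2\qquad\text{for all }k\ge3 .
\end{equation}
Given $\tilde X_2$, the $\tilde\eta_k$ are independent draws from a distribution without atoms. The right-hand side of \eqref{shift} is therefore never zero, and it tends to zero along a subsequence. Since $H$ is a homeomorphism, the same is true of $\delta_k=c_k-c_2$.

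Now condition on $X_1,\omega_2,\omega_3,\dots$. This fixes everything in \eqref{shift} except $\eta_1$, whose conditional support is the closure of $I(X_1)$. By continuity, each difference quotient $\{H(t+\delta_k)-H(t)\}/\delta_k$ is constant in $t$ on the open interval $c_2+I(X_1)$. Along the subsequence, these quotients converge to $H'$ in the sense of distributions. So $H$ is almost surely affine on $\eta_2+w(X_1,X_2)+I(X_1)$.

Every $t\in\V$ lies in this random interval with positive probability. Indeed, when $t\in w(X_1,X_2)+I(X_1)+I(X_2)$, the suitable values of $\eta_2$ include a nonempty open subset of $I(X_2)$. Thus $H$ is locally affine on the interval $\V$, and so $H(t)=at+2b$ on $\overline\V$. By \eqref{range},
\begin{equation}\label{affine}
\tilde v_{12}=av_{12}+2b\quad\text{almost surely.}
\end{equation}
Taking expectations gives $\E\tilde\eta=a\E\eta+b$. Taking expectations given $\omega_1$ then gives $\tilde\eta_1=a\eta_1+b$, and subtraction gives $\tilde w=aw$. \done

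The centring of $w$ was used only after \eqref{affine}. Suppose instead, as in Gao (2020), that the characteristics are Euclidean and that $w$ and $\tilde w$ are continuous and vanish on the diagonal. Then \eqref{affine} extends to all pairs of support points of the coupling. At two identical points it reads $2\tilde\eta=2a\eta+2b$, so the theorem holds under that convention too.

Some variation and some overlap are both needed. If the rival structure is not required to satisfy 2.1, one can take $\tilde X=Z$ and decompose $\tilde F^{-1}\circ W$, whenever it is integrable, into additive and centred parts. Then $\tilde F$ is essentially arbitrary. If $\V$ has a gap of positive length, one can add a positive constant to $w$ for all pairs of characteristics above the gap, recentre, and stretch $F$ across the gap. The surplus then changes in a non-affine way.

The next result is the basis for estimation. Put $q_0=f\circ F^{-1}$ on $\PP$. Since $(F^{-1})'=1/q_0$, knowing $q_0$ up to scale is the same as knowing $F$ up to location and scale.

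\begin{theorem}
Let Assumptions 1--3 hold and let $q\in C^1[0,1]$. There is an $S\in L^2(\mu)$ such that
\begin{equation}\label{moment}
\E\big[S(Z_1)\phi(P_{12})-q(P_{12})\phi'(P_{12})\,\big|\,Z_2\big]=0\qquad\text{for all }\phi\in C^1[0,1]
\end{equation}
if and only if $q$ is a constant multiple of $q_0$ on $\PP$.
\end{theorem}

\pf Let $s(x,\eta)=-f_x'(\eta)/f_x(\eta)$. A nonnegative $C^2$ function on $\R$ satisfies $(f_x')^2\le2f_x\sup|f_x''|$, so $s\in L^2(\mu)$. The derivative of $\phi(P_{12})$ with respect to $\eta_1$ is $(q_0\phi')(P_{12})$. Integration by parts in $\eta_1$, given $X_1$ and $Z_2$, shows that $(s,q_0)$ solves \eqref{moment}. So do its multiples.

Conversely, let $(S_1,q_1)$ and $(S_2,q_2)$ be solutions and let $\phi\in C^2[0,1]$. Apply the first solution to $\phi$ and to $q_2\phi'$. With all functions evaluated at $P_{12}$,
\begin{equation}\label{double}
\E\big[S_1(Z_1)S_2(Z_2)\phi-S_2(Z_2)q_1\phi'-S_1(Z_1)q_2\phi'+q_1(q_2\phi')'\big]=0 .
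\end{equation}
Now interchange the two solutions and also the two individuals. The sum of the first three terms is unchanged, while the last becomes $q_2(q_1\phi')'$. Subtracting,
\[
\E\big[(q_1q_2'-q_2q_1')(P_{12})\,\phi'(P_{12})\big]=0 .
\]
As $\phi$ is arbitrary and $\pi>0$, we have $q_1q_2'=q_2q_1'$ on $\PP$. Taking for $q_2$ a $C^1$ extension of $q_0$ shows that $q_1/q_0$ is constant there. \done

\section{Estimation}

Condition \eqref{moment} involves nonlinear functions of the linking probabilities. I estimate these first, then solve \eqref{moment}, and finally average the estimated surpluses.

Let $r(G)=1$ in the dense case and $r(G)=BN^{-2}\sum_{i,j}g_{ij}$ in the sparse case. Put
\[
A=G/r(G),\qquad\hat\eps=(N\,r(G))^{-1/2},\qquad \hat p=N^{-2}\textstyle\sum_{i,j}A_{ij}.
\]
Ties between minimising matrices are resolved by the smallest Frobenius norm, so that all steps are equivariant under relabelling of the individuals. If a step is undefined, the estimates are set to zero; the probability of this will tend to zero.

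\subsection{The Linking Probabilities}

Let $G^{(i)}$ be $G$ with row and column $i$ set to zero. Let $M^{(i)}$ be the matrix with entries in $[0,1]$ that is closest to $G^{(i)}/r(G^{(i)})$ in operator norm. The profile of $i$ is the vector $h_i=N^{-1}M^{(i)}A_{\cdot i}$. The neighbours of $i$ are the $m=\lceil N\hat\eps^{1/2}\rceil$ individuals $k$ with the smallest $\|h_k-h_i\|_N$, together with any ties. Let $\Gamma$ be the matrix whose $i$-th row averages over these neighbours, and let $\tilde P=\Gamma A\Gamma^\top$. Define
\begin{equation}\label{sdp}
\hat P=\arg\min\big\{\gamma(M-\tilde P):\ M=M^\top\in[0,1]^{N\times N},\ \|M-A\|\le5N\hat\eps\big\}.
\end{equation}
This is a semidefinite program. For a smooth function $\phi$, I estimate the matrix $\phi(P)$ by
\[
Y[\phi]=\phi(\hat P)+\phi'(\hat P)\circ(A-\hat P).
\]

\subsection{The Error Distribution}

Let $\HH$ be the Sobolev space of $2\pi$-periodic functions with orthonormal basis $(e_l)$ consisting of $1$, $n^{-5}\cos np$ and $n^{-5}\sin np$, $n\ge1$. Multiplication is continuous in $\HH$, every $C^5$ function on a closed subinterval of $[0,1]$ extends to an element of $\HH$, and
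\begin{equation}\label{basis}
|\phi|_4\le2\|\phi\|\quad(\phi\in\HH),\qquad\textstyle\sum_l|e_l|_4^2<5 .
\end{equation}
For $\theta=(S,q)\in\R^N\times\HH$ let $\|\theta\|^2=\|S\|_N^2+\|q\|^2$, and for $y\in\HH^N$ let $\|y\|^2=N^{-1}\sum_j\|y_j\|^2$. The sample version of \eqref{moment} is the linear map $\hat T:\R^N\times\HH\to\HH^N$ defined by
\begin{equation}\label{That}
\big\langle(\hat T\theta)_j,\phi\big\rangle=\frac1N\sum_i\big(S_iY[\phi]_{ij}-Y[q\phi']_{ij}\big),\qquad\phi\in\HH .
\end{equation}
For integers $1\le\ell\le\hat\eps^{-1/2}$, compute the ridge estimates
\[
\hat\theta_\ell=\arg\min\big\{\|\hat T\theta\|^2+\ell\hat\eps^2\|\theta\|^2:\ q(\hat p)=1\big\}.
\]
Let $\hat\ell$ be the largest such $\ell$ for which
\begin{equation}\label{rule}
\|\hat T\hat\theta_\ell\|\le400\,\hat\eps\,\|\hat\theta_\ell\|,
\end{equation}
and write $\hat\theta=(\hat S,\hat q)=\hat\theta_{\hat\ell}$. The numerical constants are chosen to keep the proofs short, and I have not tuned them for finite samples.

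\subsection{The Individual Coefficients}

The estimated quantile function of the errors and the estimated coefficients are
\begin{equation}\label{etahat}
\hat Q(p)=\int_{\hat p}^p\frac{dt}{\hat q(t)},\qquad\hat\eta_i=\frac1N\sum_jY[\hat Q]_{ij}.
\end{equation}

\section{Normalisation}

Let $\bar p=\E P_{12}$. From now on I fix the arbitrary location and scale of the true structure by $F(0)=\bar p$ and $f(0)=1$, so that $q_0(\bar p)=1$. The constraint $q(\hat p)=1$ is the sample counterpart. It also fixes the sign of $\hat q$, which removes the ambiguity between an ordering and its reverse that Stephan (2024) finds for kernel estimators.

For inference I use the two-point normalisation of that paper, which does not depend on this choice of units. Take individual 1 as the one of interest and individuals 2 and 3 as anchors:
\[
\tau=\frac{\eta_1-\eta_2}{\eta_3-\eta_2},\qquad\hat\tau=\frac{\hat\eta_1-\hat\eta_2}{\hat\eta_3-\hat\eta_2}.
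\]
The anchors are fixed in advance; my results do not cover anchors selected for their extreme degrees. The squared standard error is
\[
\hat\sigma^2=\frac1{N^2}\sum_j\hat U_j^2,\qquad
\hat U_j=\frac{Y[\hat Q]_{1j}-(1-\hat\tau)Y[\hat Q]_{2j}-\hat\tau\,Y[\hat Q]_{3j}}{\hat\eta_3-\hat\eta_2}.
\]

\section{Consistency and Asymptotic Normality}

Assumptions 1--5 are in force from here on, and the structure $(\mu,w,F)$ is held fixed as $N\to\infty$. Let $E=G/\rho-P$ be the noise matrix.

\subsection{Consistency}

The estimator \eqref{sdp} is accurate in two norms at once.

\begin{lemma}
$\gamma(\hat P-P)=o_p(1)$ and $\|\hat P-P\|=O_p(N\eps)$.
\end{lemma}

By \eqref{schur}, the matrix of squared errors then has norm $o_p(N\eps)$, however slowly the first quantity converges. This is why the dimension of $X$ does not affect the rate.

\begin{lemma}
$\displaystyle\sup_{|\phi|_3\le1}\big\|Y[\phi]-\phi(P)-\phi'(P)\circ E\big\|=o_p(N\eps)$.
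\end{lemma}

\begin{lemma}
$q_0$ has an extension in $\HH$, again written $q_0$, such that $\|\hat q-q_0\|=o_p(1)$.
\end{lemma}

\begin{theorem}
Under Assumptions 1--5,
\[
\sup_{p\in\PP}|\hat Q(p)-F^{-1}(p)|=o_p(1),\qquad\max_{i,j}|\hat Q(\hat P_{ij})-v_{ij}|=o_p(1).
\]
\end{theorem}

\subsection{Asymptotic Normality}

The extent to which $\hat q$ fails to be proportional to $q_0$ is measured by the random linear functional
\[
\Lambda(\chi)=\int_\PP(\hat q\,q_0'-q_0\hat q')\,\chi\,\pi\,dp,\qquad\chi\in\HH .
\]
In every fixed direction, this error is of smaller order than $\eps$.

\begin{lemma}
$\sup_{\|\chi\|\le1}|\Lambda(\chi)|=O_p(\eps)$, and $\Lambda(\chi)=o_p(\eps)$ for each $\chi\in\HH$.
\end{lemma}

\begin{theorem}
Under Assumptions 1--5 there are random scalars $a_N=1+o_p(1)$ and $b_N$, common to all individuals, such that for each fixed $i$
\begin{equation}\label{expansion}
\hat\eta_i=a_N\eta_i+b_N+\frac1N\sum_{j\ne i}\psi_{ij}+o_p\big((N\rho)^{-1/2}\big),
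\end{equation}
where
\[
\psi_{ij}=w(X_i,X_j)+\frac{g_{ij}-\rho F(v_{ij})}{\rho f(v_{ij})}.
\]
The infeasible estimator that uses $F^{-1}$ in place of $\hat Q$ in \eqref{etahat} has an expansion of the same form, with the same $\psi_{ij}$ and with $a_N=1$. Its normalised version differs from $\hat\tau$ by $o_p((N\rho)^{-1/2})$. Moreover,
\[
\hat\sigma=O_p\big((N\rho)^{-1/2}\big)\qquad\text{and}\qquad\frac{\hat\tau-\tau}{\hat\sigma}\overset{d}{\longrightarrow}\mathcal N(0,1).
\]
\end{theorem}

The first part of $\psi_{ij}$ reflects the sampling of $i$'s potential partners, and the second the noise in $i$'s links. No term is due to the estimation of $F$. The rate is the parametric one: if everything except $\eta_i$ were known, the Fisher information for $\eta_i$ would be of order $N\rho$. The infeasible benchmark knows $F$ but not $w$. A researcher who also knew $w$ and the characteristics could in general attain a smaller variance.

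\section{Comparison to the Logit Estimator}

The logit estimator of the additive model equates fitted and observed degrees. Any additive fit with this property and a strictly increasing link function ranks individuals by degree, as one sees by subtracting the degree equations of two individuals. Under unobserved homophily this ranking can be wrong even in the limit.

For example, let $X$ be uniform on $[-1,1]$ and independent of $\eta$, let $w(x,x')=xx'$, and let $F(t)$ be proportional to $e^t$ near $\overline\V$. The expected degree of type $(x,\eta)$ is proportional to $e^\eta\sinh(x)/x$. Degrees therefore order individuals asymptotically by $\eta+\log(\sinh(x)/x)$, which reverses the true order for a positive fraction of pairs. Because $F$ is convex here, an individual whose matches vary a lot gains more links from the good ones than she loses from the bad ones. Using the correct $F$ in the additive model does not remove this error. By Theorem 4, $\hat\eta$ orders any given pair correctly w.p.a.1.

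\section{Conclusion}

Individual popularity, homophily and the error distribution can be separated using a single network and no covariates. The identifying variation is supplied by the individual coefficients themselves. Under Assumptions 3--5, these coefficients can be estimated at the parametric rate whatever the dimension of the missing characteristics, and estimating the error distribution has no first-order effect on them.

\section{Appendix}

\subsection{Convergence of the Estimated Probabilities}

\paragraph{Noise bounds.}
Let $U$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centred and bounded by one, and whose variances sum to at most $\sigma^2$ in each row. Then $\Pr(\|U\|>3\sigma+x)\le Ne^{-x^2/C}$ for all $x\ge0$, with a universal constant $C$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).

Given the types, apply this to the off-diagonal part of $\rho\,\one\{P>t\}\circ E$, with $\sigma^2=N\rho$ and $x=\sigma/2$. As $t$ ranges over $\R$ there are at most $N^2+1$ such matrices, and $|E_{ii}|\le1$. Since $N\rho/\log N\to\infty$, w.p.a.1 we have $\sup_t\|\one\{P>t\}\circ E\|\le4N\eps$. Writing $\phi(P)=\phi(0)+\int_0^1\phi'(t)\one\{P>t\}\,dt$ gives, on the same event,
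\begin{equation}\label{noise}
\|E\|\le4N\eps,\qquad\|\phi(P)\circ E\|\le8N\eps\,|\phi|_1\quad\text{for all }\phi\in C^1[0,1].
\end{equation}
Put $\delta_N=\rho/r(G)-1$. It is zero in the dense case. In the sparse case a variance calculation gives $\delta_N=O_p(N^{-1/2})$, and $N^{-1/2}=\eps\sqrt\rho$. In both cases, therefore,
\begin{equation}\label{A}
A=P+E+\delta_NG/\rho,\qquad\delta_N=o_p(\eps),\qquad\|G/\rho\|=O_p(N).
\end{equation}
In particular $\hat\eps/\eps\to1$ and $\hat p\to\bar p$ in probability, and $\|A-P\|\le5N\hat\eps$ w.p.a.1.

\paragraph{Proof of Lemma 1.}
As $W$ is symmetric, $W(z,z')=\langle\xi(z),J\xi(z')\rangle$, where $\xi=(\alpha,\beta)$ and $J$ is the self-adjoint operator $(a,b)\mapsto(b,a)/2$. Restrict the Hilbert space to the closed span of the support of $\xi(Z)$, compress $J$ to this span, and project $\xi$ on the orthogonal complement of the kernel of $J$. On a set of types of probability one this leaves $W$ unchanged, and now $J$ and $\Sigma=\E[\xi\otimes\xi]$ are injective. Let $\mathcal K$ be the compact support of $\xi(Z)$, and write $\xi_i=\xi(Z_i)$. By \eqref{range} and continuity, $\langle\xi,J\xi'\rangle\in\overline\PP$ on $\mathcal K\times\mathcal K$. Hence all entries of $P$, including the diagonal ones, lie in $\overline\PP$.

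Deleting one individual changes $r(G)$ by $O(1/N)=o(\rho)$, changes $P$ by at most $2\sqrt N$ in norm, and does not increase $\|E\|$. So $\max_i\|G^{(i)}/r(G^{(i)})-P\|=o_p(N)$. As $P$ is a candidate for $M^{(i)}$, also $\max_i\|M^{(i)}-P\|=o_p(N)$. Given the types, $M^{(i)}$ is independent of $E_{\cdot i}$. Bernstein's inequality and a union bound give
\[
\max_{i,j}\big|N^{-1}(M^{(i)}E_{\cdot i})_j\big|=O_p(\eps\sqrt{\log N})=o_p(1).
\]
Thus $\max_i\|h_i-N^{-1}PP_{\cdot i}\|_N=o_p(1)$.

The $j$-th entry of $N^{-1}PP_{\cdot i}$ is $\langle\xi_j,J\Sigma_NJ\xi_i\rangle$, where $\Sigma_N=N^{-1}\sum_k\xi_k\otimes\xi_k$ converges to $\Sigma$ in norm. Uniformly in $i$ and $k$, therefore,
\[
\|h_i-h_k\|_N=d(\xi_i,\xi_k)+o_p(1),\qquad d(\xi,\xi')=\|\Sigma^{1/2}J\Sigma J(\xi-\xi')\| .
\]
By injectivity $d$ is a continuous metric on the compact set $\mathcal K$, so it is uniformly equivalent there to the norm. For each $\delta>0$, finitely many $d$-balls of radius $\delta$ and positive probability cover $\mathcal K$. Since $m/N=o_p(1)$, w.p.a.1 each of them contains at least $m$ sample points. It follows that $\|\xi_i-\xi_k\|=o_p(1)$, uniformly over all $i$ and all neighbours $k$ of $i$.

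With $\bar\xi_i=\sum_k\Gamma_{ik}\xi_k$,
\[
(\Gamma P\Gamma^\top-P)_{ij}=\langle\bar\xi_i-\xi_i,J\bar\xi_j\rangle+\langle\xi_i,J(\bar\xi_j-\xi_j)\rangle,
\]
so this matrix has max-norm $o_p(1)$. The rows of $\Gamma$ have squared length at most $1/m$, so $\gamma(\Gamma(A-P)\Gamma^\top)\le\|A-P\|/m=o_p(1)$. Hence $\gamma(\tilde P-P)=o_p(1)$. Finally, $P$ is feasible in \eqref{sdp} w.p.a.1, and then $\gamma(\hat P-P)\le2\gamma(\tilde P-P)$ and $\|\hat P-P\|\le10N\hat\eps$. \done

\paragraph{Proof of Lemma 2.}
Let $\Delta=\hat P-P$ and $|\phi|_3\le1$. By \eqref{A}, the matrix in the lemma is the sum of
\begin{align*}
R_1&=\phi(\hat P)-\phi(P)-\phi'(\hat P)\circ\Delta, &
R_2&=\big(\phi'(\hat P)-\phi'(P)-\phi''(P)\circ\Delta\big)\circ E,\\
R_3&=\Delta\circ\phi''(P)\circ E, &
R_4&=\delta_N\,\phi'(\hat P)\circ G/\rho .
\end{align*}
If $|R_{ij}|\le U_{ij}$ for all $i,j$, then $\|R\|\le\|U\|$. Since $E_{ij}\ge-1$, we have $|E_{ij}|\le E_{ij}+2$. By Taylor's theorem, the entries of $R_1$ and $R_2$ are thus bounded in absolute value by $\Delta_{ij}^2$ and $\Delta_{ij}^2(E_{ij}+2)$. Now \eqref{schur} and \eqref{noise} give, w.p.a.1,
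\begin{gather*}
\|R_1\|+\|R_2\|\le3\gamma(\Delta)\|\Delta\|+\gamma(\Delta)^2\|E\|,\\
\|R_3\|\le8N\eps\,\gamma(\Delta),\qquad\|R_4\|\le|\delta_N|\,\|G/\rho\|.
\end{gather*}
These bounds do not depend on $\phi$, and they are $o_p(N\eps)$ by Lemma 1 and \eqref{A}. \done

\subsection{Convergence of the Moment Conditions}

Let $k(p)\in\HH$ represent evaluation at $p$. The map $k$ is twice continuously differentiable, and $\langle k'(p),\phi\rangle=\phi'(p)$. Let $\Theta=L^2(\mu)\times\HH$ and $\mathcal Y=L^2(\mu;\HH)$. For $\theta=(S,q)\in\Theta$, put
\[
t_\theta(z,z')=S(z)\,k(W(z,z'))-q(W(z,z'))\,k'(W(z,z')),\qquad(T\theta)(z')=\E\,t_\theta(Z,z').
\]
Then $T:\Theta\to\mathcal Y$ is bounded. As $\HH$ is dense in $C^1[0,1]$, the equation $T\theta=0$ is \eqref{moment}. Define $T_N$ as in \eqref{That}, with each $Y[\phi]$ replaced by $\phi(P)$.

A nonrandom element of $\Theta$ or $\mathcal Y$ will be called \emph{fixed}. I use the same symbol for its values at $Z_1,\dots,Z_N$, so that $(T_N\theta)_j=N^{-1}\sum_it_\theta(Z_i,Z_j)$. Sample norms and inner products of fixed elements converge to their population values by the law of large numbers.

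\paragraph{Sampling error.}
For fixed $\theta$ and $y$,
\begin{equation}\label{sampling}
\|T_N\theta-T\theta\|=O_p(N^{-1/2}),\qquad\|T_N^*y-T^*y\|=O_p(N^{-1/2}).
\end{equation}
For the first bound, condition on $Z_j$. The terms $t_\theta(Z_i,Z_j)$, $i\ne j$, are then independent with mean $(T\theta)(Z_j)$, and all terms, including the diagonal one, are square integrable. For the second bound, the two components of $T_N^*y$ are
\[
\Big(\frac1N\sum_jy_j(P_{ij})\Big)_{i\le N}\quad\text{and}\quad-\frac1{N^2}\sum_{i,j}y_j'(P_{ij})\,k(P_{ij}).
\]
The former is handled in the same way. The latter is a V-statistic with a square integrable kernel in $\HH$.

\paragraph{Link noise.}
I claim that
\begin{gather}
\|\hat T-T_N\|\le330\,\eps\quad\text{w.p.a.1},\label{strong}\\
\langle y,(\hat T-T_N)\theta\rangle=o_p(\eps)\quad\text{for fixed }y,\theta.\label{weak}
\end{gather}
By Lemma 2 and \eqref{noise}, w.p.a.1 $\|Y[\phi]-\phi(P)\|\le9N\eps|\phi|_3$ for all $\phi$. By Leibniz's rule and \eqref{basis}, $|qe_l'|_3\le16\|q\|\,|e_l|_4$. Parseval's identity then gives, for all $\theta\in\R^N\times\HH$,
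\[
\|(\hat T-T_N)\theta\|^2\le81\eps^2\sum_l|e_l|_4^2\,\big(\|S\|_N+16\|q\|\big)^2\le81\cdot5\cdot257\,\eps^2\|\theta\|^2,
\]
which proves \eqref{strong}. The same calculation, applied to the remainder in Lemma 2, gives
\[
\langle y,(\hat T-T_N)\theta\rangle=\frac1{N^2}\sum_{i,j}E_{ij}\big\{S_iy_j'(P_{ij})-(qy_j')'(P_{ij})\big\}+o_p(\eps).
\]
For fixed $y$ and $\theta$, the term in braces depends only on the types and is at most $C\|y_j\|(|S_i|+\|q\|)$ in absolute value. Given the types, the off-diagonal part of the average is centred with variance $O_p(N^{-2}\rho^{-1})=O_p(\eps^2/N)$. The diagonal part is $O_p(1/N)$. This proves \eqref{weak}.

\paragraph{The target.}
Let $\theta_0=(S_0,q_0)$ be the element of smallest norm in the closed affine set $\{\theta\in\Theta:T\theta=0,\ q(\bar p)=1\}$. By Theorem 2 this set is nonempty, and the second component of $\theta_0$ agrees with $f\circ F^{-1}$ on $\PP$. It is the extension named in Lemma 3.

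\paragraph{Absorbing the sampling error.}
A small change of $S_0$ removes the leading sampling error. More precisely, there is a random $\theta^*=(S^*,q_0)\in\R^N\times\HH$ with
\begin{equation}\label{star}
\|\theta^*-\theta_0\|=o_p(1),\qquad\|T_N\theta^*\|=o_p(N^{-1/2}).
\end{equation}
To see this, let $\mathcal R$ be the closure in $\mathcal Y$ of $\{T(S,0):S\in L^2(\mu)\}$, and let $\kappa_z=k(W(z,\cdot))\in\mathcal Y$. If $y\perp\mathcal R$, then $\E[S(Z)\langle y,\kappa_Z\rangle]=0$ for all $S$, so $\langle y,\kappa_Z\rangle=0$ almost surely. As $\mathcal Y$ is separable, $\kappa_Z\in\mathcal R$ almost surely.

For almost every $x$, the curve $\eta\mapsto\kappa_{(x,\eta)}$ is continuously differentiable on $I(x)$ and lies in $\mathcal R$ for a dense set of $\eta$. It therefore lies in $\mathcal R$ throughout, and so does its derivative $q_0(W(z,\cdot))\,k'(W(z,\cdot))$. Hence $t_{\theta_0}(Z,\cdot)$ is a square integrable random element of $\mathcal R$, with mean $T\theta_0=0$.

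Given $\delta>0$, we can thus find $S^1,\dots,S^n\in L^2(\mu)$ and centred $c_1,\dots,c_n\in L^2(\mu)$ such that
\[
\varrho(z)=t_{\theta_0}(z,\cdot)-\sum_lc_l(z)\,T(S^l,0)
\]
has mean zero and $\E\|\varrho(Z)\|^2\le\delta^2$. Let $\bar c_l=N^{-1}\sum_ic_l(Z_i)=O_p(N^{-1/2})$, and put $\theta^\delta=\theta_0-\sum_l\bar c_l(S^l,0)$. Then
\[
(T_N\theta^\delta)_j=\frac1N\sum_i\varrho(Z_i)(Z_j)-\sum_l\bar c_l\big((T_N-T)(S^l,0)\big)_j .
\]
The first term has mean squared norm at most $\delta^2/N+O(N^{-2})$. The second has norm $O_p(1/N)$ by \eqref{sampling}. Also $\|\theta^\delta-\theta_0\|=O_p(N^{-1/2})$. Letting $\delta$ tend to zero sufficiently slowly with $N$ gives \eqref{star}.

\subsection{Convergence of the Estimated Error Distribution}

\paragraph{Proof of Lemma 3.}
I prove the stronger statement
\begin{equation}\label{cons}
\|\hat\theta-\theta_0\|=o_p(1),\qquad\|\hat T\hat\theta\|+\|T_N\hat\theta\|=O_p(\eps).
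\end{equation}
First consider any random $\theta=(S,q)$ with $q(\hat p)=1$, $\|\theta\|=O_p(1)$ and $\|\hat T\theta\|=o_p(1)$. By minimality, $\theta_0$ is orthogonal to every element of the kernel of $T$ whose second component vanishes at $\bar p$. It is therefore a limit in $\Theta$ of elements $T^*y+c\,(0,k(\bar p))$. For each such element, \eqref{sampling} and \eqref{strong} give
\[
\big\langle T^*y+c\,(0,k(\bar p)),\theta-\theta_0\big\rangle=\langle y,T_N(\theta-\theta_0)\rangle+c\,(q(\bar p)-1)+o_p(1)=o_p(1).
\]
Hence $\langle\theta_0,\theta-\theta_0\rangle=o_p(1)$, that is,
\begin{equation}\label{pyth}
\|\theta-\theta_0\|^2=\|\theta\|^2-\|\theta_0\|^2+o_p(1).
\end{equation}

Next, compare $\hat\theta_\ell$ with the feasible point $\theta^*/q_0(\hat p)$. By \eqref{strong} and \eqref{star},
\begin{equation}\label{basic}
\hat\eps^{-2}\|\hat T\hat\theta_\ell\|^2+\ell\|\hat\theta_\ell\|^2\le(330^2+\ell)\big(\|\theta_0\|^2+o_p(1)\big),
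\end{equation}
where the $o_p(1)$ term does not depend on $\ell$. For fixed $\ell$, this shows that \eqref{pyth} applies to $\hat\theta_\ell$, so $\|\hat\theta_\ell\|^2\ge\|\theta_0\|^2-o_p(1)$. Substituting this into \eqref{basic} gives $\hat\eps^{-2}\|\hat T\hat\theta_\ell\|^2\le330^2\|\theta_0\|^2+o_p(1)$. As $\theta_0\ne0$, every fixed $\ell$ satisfies \eqref{rule} w.p.a.1. Thus $\hat\ell\to\infty$ in probability.

Taking $\ell=\hat\ell$ in \eqref{basic} and dividing by $\hat\ell$ now gives $\|\hat\theta\|^2\le\|\theta_0\|^2+o_p(1)$. The second part of \eqref{cons} follows from \eqref{rule} and \eqref{strong}, and the first part then follows from \eqref{pyth}. \done

\paragraph{Proof of Theorem 3.}
Let $\PP^+\subset(0,1)$ be a closed interval that contains $\overline\PP$ in its interior and on which $q_0>0$. Put $Q_0(p)=\int_{\bar p}^pdt/q_0(t)$, which equals $F^{-1}$ on $\overline\PP$. By Lemma 3 and \eqref{basis}, $\hat Q\to Q_0$ in $C^3(\PP^+)$ in probability. By Lemma 1, $\max_{i,j}|\hat P_{ij}-P_{ij}|=o_p(1)$, so w.p.a.1 all entries of $\hat P$ lie in $\PP^+$. Both claims follow. \done

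\paragraph{Proof of Lemma 4.}
\emph{Step 1.} I show that
\begin{equation}\label{null}
\langle y,T_N\hat\theta\rangle=o_p(\eps)\qquad\text{for every fixed }y\in\mathcal Y .
\end{equation}
By \eqref{cons}, the set of $y$ for which \eqref{null} holds is a closed subspace. It suffices to treat the kernel of $T^*$ and the range of $T$.

If $T^*y=0$, then by \eqref{sampling}, \eqref{star} and \eqref{cons},
\[
\langle y,T_N\hat\theta\rangle=\langle T_N^*y,\hat\theta-\theta^*\rangle+\langle y,T_N\theta^*\rangle=o_p(N^{-1/2}),
\]
and $N^{-1/2}\le\eps$.

Let $y=T\theta$ for a fixed $\theta=(S,q)$. Moving from $\hat\theta$ in the direction $\vartheta=\theta-q(\hat p)\hat\theta$ preserves the constraint. The first-order condition for $\hat\theta$ therefore gives
\[
\langle\hat T\vartheta,\hat T\hat\theta\rangle=-\hat\ell\hat\eps^2\langle\vartheta,\hat\theta\rangle=O_p(\eps^{3/2}).
\]
By \eqref{sampling}, \eqref{strong} and \eqref{cons}, $\|\hat T\vartheta-y\|=O_p(\eps)$. Hence $\langle y,\hat T\hat\theta\rangle=O_p(\eps^{3/2})$. Moreover,
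\[
\langle y,(\hat T-T_N)\hat\theta\rangle=\langle y,(\hat T-T_N)\theta_0\rangle+\langle y,(\hat T-T_N)(\hat\theta-\theta_0)\rangle=o_p(\eps)
\]
by \eqref{weak}, \eqref{strong} and \eqref{cons}. This proves \eqref{null}.

\emph{Step 2.} I now repeat the proof of Theorem 2 in the sample. Fix a smooth periodic function $\nu$ that vanishes on $[0,1]$ and has average one over a period. For $\chi\in\HH$ with average $\bar\chi$, let $\phi(p)=\int_0^p(\chi-\bar\chi\nu)$. Then $\phi'=\chi$ on $[0,1]$, and $\phi$ and $\phi'$ belong to $\HH$ with norms at most $C\|\chi\|$.

For $\theta=(S,q)$ define $y^\theta\in\HH^N$ by $y^\theta_j=S_j\phi-q\phi'$. This is linear in $\theta$, and $\|y^\theta\|\le C\|\theta\|\|\chi\|$. The inner product $\langle y^{\theta_2},T_N\theta_1\rangle$ is the average over all $(i,j)$ of the expression in \eqref{double}. Since $P$ is symmetric, we obtain the exact identity
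\[
\frac1{N^2}\sum_{i,j}(D\chi)(P_{ij})=\langle y^{\theta^*},T_N\hat\theta\rangle-\langle y^{\hat\theta},T_N\theta^*\rangle,\qquad D=\hat q\,q_0'-q_0\hat q' .
\]
By \eqref{star} and \eqref{cons}, the right-hand side equals $\langle y^{\theta_0},T_N\hat\theta\rangle+o_p(\eps)$, uniformly over $\|\chi\|\le1$. The left-hand side differs from $\Lambda(\chi)$ by at most
\[
|D\chi|_1\int_0^1\Big|\frac1{N^2}\sum_{i,j}\one\{P_{ij}>t\}-\Pr(P_{12}>t)\Big|\,dt .
\]
The integral is $O_p(N^{-1/2})$, and $|D|_1=o_p(1)$ by Lemma 3. So $\Lambda(\chi)=\langle y^{\theta_0},T_N\hat\theta\rangle+o_p(\eps)$, uniformly over $\|\chi\|\le1$. The first claim of the lemma now follows from \eqref{cons} and the second from \eqref{null}. \done

\subsection{Asymptotic Distribution}

\paragraph{Proof of Theorem 4.}
\emph{Step 1: the link noise.} Multiply $\hat Q$ and $Q_0$ by a fixed smooth cutoff that is supported in $\PP^+$ and equals one near $\overline\PP$. This leaves $Y[\hat Q]$ unchanged w.p.a.1. Apply Lemma 2 to $\hat Q$, and \eqref{noise} to $\hat Q'-Q_0'$. With $H=\hat Q\circ F$, this gives
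\[
\hat\eta_i=\frac1N\sum_jH(v_{ij})+\frac1N\sum_j\frac{E_{ij}}{f(v_{ij})}+R_i,\qquad\|R\|_N=o_p(\eps).
\]
The $R_i$ are exchangeable. Hence, for each $i$ and $\delta>0$,
\[
\Pr(|R_i|>\delta\eps)\le\E\min\big\{1,\|R\|_N^2/(\delta\eps)^2\big\}\to0 .
\]

\emph{Step 2: the affine part of $H$.} Fix $\varphi\in C_c^\infty(\V)$ with $\int\varphi=1$. Let
\[
a_N=\int H'\varphi,\qquad c_N=\int\big(H(t)-a_Nt\big)\varphi(t)\,dt,\qquad H_0(t)=H(t)-a_Nt-c_N .
\]
Then $\int H_0\varphi=\int H_0\varphi'=0$. As $H$ converges to the identity in $C^1(\overline\V)$, we have $a_N=1+o_p(1)$ and $\sup_\V|H_0'|=o_p(1)$.

Let $\pi_z$ be the density of $v(z,Z)$, which is $C^3$ by Assumption 3.2. Given $Z_i$, the empirical distribution function of $(v_{ij})_{j\le N}$ is within $O_p(N^{-1/2})$ of the distribution function of $\pi_{Z_i}$. Integration by parts gives
\[
\frac1N\sum_jH_0(v_{ij})=\int H_0\,\pi_{Z_i}+o_p(N^{-1/2}).
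\]

\emph{Step 3: the non-affine part is negligible.} For almost every $z=(x,\eta)$, $\eta$ is at a positive distance from the endpoints of $I(x)$. By \eqref{range}, $\pi_z$ then has compact support in $\V$. Choose the number $c$ so that $\pi_z-\varphi+c\varphi'$ has first moment zero. This function also has integral zero, so it equals $K_z''$ for some $K_z\in C_c^5(\V)$. Therefore $\int H_0\pi_z=\int H_0K_z''=\int H''K_z$.

Now $H'=(q_0/\hat q)\circ F$ and $(q_0/\hat q)'=D/\hat q^2$. The substitution $p=F(t)$ gives
\[
\int H_0\,\pi_{Z_i}=\Lambda(\hat\chi),\qquad\hat\chi=\frac{K_{Z_i}\circ F^{-1}}{\hat q^2\,\pi}.
\]
Here $\hat\chi$ is extended by zero outside $\PP$ and then periodically. By Lemma 3 it converges in $\HH$, in probability, to $\chi=(K_{Z_i}\circ F^{-1})/(q_0^2\pi)$. The limit is a random element of the separable space $\HH$ that does not depend on $N$. It can be approximated in probability by random elements with finitely many values. The second part of Lemma 4 applies to each of these values, and the first part controls the approximation error. Hence $\Lambda(\hat\chi)=o_p(\eps)$.

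Since $N^{-1}\sum_jw(X_i,X_j)=O_p(N^{-1/2})$ and $a_N=1+o_p(1)$, Steps 1--3 give \eqref{expansion} with $b_N=c_N+a_NN^{-1}\sum_j\eta_j$. For the infeasible estimator $H$ is the identity, and Step 1 alone gives the expansion.

\emph{Step 4: normality.} Almost surely $\eta_2\ne\eta_3$. Since $\eta_1-(1-\tau)\eta_2-\tau\eta_3=0$, \eqref{expansion} gives
\[
\hat\tau-\tau=\frac1N\sum_{j>3}U_j+o_p(\eps),\qquad U_j=\frac{\psi_{1j}-(1-\tau)\psi_{2j}-\tau\psi_{3j}}{\eta_3-\eta_2},
\]
and the same holds for the infeasible estimator. Condition on $Z_1,Z_2,Z_3$. The $U_j$ are then independent, identically distributed, centred and bounded by $C/\rho$. Their variance $s_N^2$ is of exact order $1/\rho$, the lower bound coming from the noise in $g_{1j}$. Because $N\rho\to\infty$, Lindeberg's theorem and Chebyshev's inequality give
\[
\frac{\sum_{j>3}U_j}{\sqrt N\,s_N}\overset{d}{\longrightarrow}\mathcal N(0,1),\qquad\frac{\sum_{j>3}U_j^2}{Ns_N^2}\overset{p}{\longrightarrow}1 .
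\]
By the proof of Theorem 3 and \eqref{A}, uniformly in $i\ne j$,
\[
Y[\hat Q]_{ij}=\eta_i+\eta_j+\psi_{ij}+o_p(1)\,(1+g_{ij}/\rho).
\]
Hence $\hat U_j-U_j=o_p(1)\{1+(g_{1j}+g_{2j}+g_{3j})/\rho\}$ uniformly in $j>3$, and $\sum_{j>3}(\hat U_j-U_j)^2=o_p(N/\rho)$. The three remaining terms $\hat U_j^2$ are $O_p(\rho^{-2})=o_p(N/\rho)$. So $N\hat\sigma^2/s_N^2\to1$ in probability, which completes the proof. \done

\subsection{Verification of Assumption 4}\label{examples}

Let $\mathcal A$ be the class of kernels $\langle\alpha(z),\beta(z')\rangle$ with $\alpha$ and $\beta$ as in Assumption 4.1. Let $\gamma$ now denote the infimum of $\sup\|\alpha\|\sup\|\beta\|$ over such representations. Tensor products show that $\mathcal A$ is closed under multiplication and that $\gamma$ is submultiplicative. Direct sums show that $\mathcal A$ is closed under series with summable $\gamma$.

(a) If $w\in\mathcal A$, then $v=\langle\alpha,\beta\rangle\in\mathcal A$, as $\eta$ is bounded. After discarding a null set of types, $v$ takes values in $\overline\V$, as in the proof of Lemma 1. Partition the types into finitely many cells on which $\alpha$ and $\beta$ vary by less than $\delta$. On a product of two cells, $v=v^\circ+v^1$, where $v^\circ\in\overline\V$ is a constant and $\gamma(v^1)\le C\delta$. For small $\delta$, the Taylor series of $F$ at $v^\circ$, evaluated at $v^1$, has summable $\gamma$. Adding over the pairs of cells gives $W\in\mathcal A$.

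For the distance model, Schoenberg (1938) shows that $\|x-x'\|^\zeta=\|\iota(x)-\iota(x')\|^2$ for some map $\iota$ into a Hilbert space, whenever $0<\zeta\le2$. This map is continuous, so it takes compact sets to compact sets. Expanding the square gives a kernel in $\mathcal A$, and centring only adds bounded functions of one argument.

(b) The types lie in a box in $\R^{d+1}$. Let $\alpha(z)=W(z,\cdot)$, as an element of the Sobolev space $H^n$ on this box, and let $\beta(z')$ represent evaluation at $z'$. The map $\alpha$ is continuous because $W$ is $C^n$. The map $\beta$ is continuous by the Sobolev embedding theorem. Both therefore have compact range. \done

\renewcommand\refname{Bibliography}
\end{document}
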